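# The Price of Decentralisation in Minimax Adaptive Control of Uncertain Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network of linear subsystems with unknown parameters be controlled as well from local information as from a central station? We study this question for the minimax adaptive $\ell_2$ gain. States are measured, degrees are bounded, and the parameters are bounded and independently uncertain at each node. On every graph family with Property A, such as trees, grids and planar graphs, a deterministic controller whose communication radius is independent of the network size comes within a factor $1+\varepsilon$ of the centralised optimum on each fixed horizon. It is assembled from subproblems of bounded size. On the infinite horizon, the optimal deterministic centralised gain, if uniformly bounded, is matched to the same accuracy in mean square. This requires the nodes to share one random clock offset, on which the disturbance and parameters do not depend. Neither the graph condition nor the randomness can be removed. Every family without Property A carries networks with a fixed gap at all radii. There are also path networks on which deterministic controllers lose an arbitrarily large factor unless one end reads the other without delay.

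## 1 Introduction

When the dynamics of a linear network are known, distant measurements are usually of little value. Optimal feedback decays in space for spatially invariant systems [2] and for wider classes [3]. Under uniform regularity and graph growth conditions, truncated linear-quadratic regulators are nearly optimal [4]; see [5] for recent work. For certain buffer networks, nearest-neighbour feedback is exactly $\mathcal H_\infty$ optimal [6].

When the dynamics are unknown, a natural benchmark is the minimax adaptive gain [7, 8, 9]. This is the best $\ell_2$ gain that one causal controller can guarantee for all candidate models, including the cost of learning. Controllers that approach it are in general nonlinear and may have to probe the plant [10], so the decay arguments above do not apply. Distributed adaptive schemes with stability or robustness guarantees appear in [11, 12], but they are not compared with this benchmark.

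Renganathan, Rantzer and Kjellqvist [1] posed the distributed minimax adaptive problem. They considered stable scalar buffers with $M$ candidate models at each of $N$ nodes, proposed a certainty-equivalence law, and gave gain bounds without claiming optimality. Their work raises two questions for general networks. Is anything lost by distributing the controller? Must a nearly optimal design deal with all $M^N$ models?

*Contributions:* We answer both questions for linear networks of bounded degree with measured states and bounded, independent local uncertainty. Nodes may be vector valued, unstable and underactuated.

1. On graph families with Property A and on a fixed horizon, the centralised optimum is determined within $1+\varepsilon$ by local problems of bounded size. Their solutions combine into a deterministic $(1+\varepsilon)$-optimal controller of bounded radius (Theorem 1).
2. On the same families, one shared random integer extends the guarantee to the infinite horizon, in mean square, for disturbances and parameters that do not depend on that integer. The benchmark is the optimal deterministic centralised gain, which is assumed uniformly bounded (Theorem 2).
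3. Without randomness, the infinite-horizon loss can be an arbitrarily large factor, already on paths. In these examples uncertainty alone and decentralisation alone each cost at most a factor $9$ (Theorem 3).
4. Property A is necessary for both positive results, even if arbitrary shared randomness is allowed (Theorem 4).

The radius in the positive results is independent of $N$, of the node dimensions and of the number of models. It is very large, however, and we do not obtain nearest-neighbour controllers.

The problem is formulated in §2. The controller and its gain bounds are given in §3, and the two lower bounds in §4. Open questions are collected in §5.

## Notations

The Euclidean norm is $|\cdot|$, and $\|f\|_T^2=\sum_{t=0}^{T-1}|f(t)|^2$. For a node set $Y$, the set of nodes within graph distance $r$ of $Y$ is $\mathcal B(Y,r)$. The vector $\mathbf 1_Yf$ agrees with $f$ on $Y$ and vanishes elsewhere. We write $f^+$ for the next value of a signal and set $\operatorname{sgn}0=1$. Ties are broken by a fixed ordering.

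## 2 Problem Formulation

### 2.1 Network Model

Let $G=(\mathcal V,\mathcal E)$ be a finite graph with degrees at most $d$. Node $i$ has a state vector $x_i$ and an input vector $u_i$, which obey

$$x_i(t)=\sum_{j\in\mathcal B(i,1)}\big(A_{ij}x_j(t-1)+B_{ij}u_j(t-1)\big)+w_i(t),\qquad t\ge0. \tag{1}$$

All signals vanish at negative times, so the initial state is the disturbance $w(0)$. The parameter $\theta_i=(A_{ij},B_{ij})_j$ is constant and unknown. With $z=(x,u)$ and $F_\theta=[A\ \ B]$, equation (1) reads $D_\theta z=w$, where

$$(D_\theta z)(t):=x(t)-F_\theta z(t-1).$$

**Assumption 1.** The parameter $\theta$ ranges over a known product $\Theta=\prod_i\Theta_i$ of nonempty sets.

**Assumption 2.** There is $L\ge1$ with $\|F_\theta\|\le L$ for all $\theta\in\Theta$.

We call such a network *$L$-bounded*. The sets $\Theta_i$ need not be finite. The buffer networks of [1] are included by assigning each edge flow to one of its endpoints.

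### 2.2 Policies and Their Gains

A deterministic policy is a sequence of Borel maps $u(t)=\pi_t(x(0),\dots,x(t))$. It has *radius* $R$ if $u_i(t)$ depends only on states in $\mathcal B(i,R)$. Such a policy can be run with $R$ rounds of neighbour-to-neighbour messages per sample. A randomised policy may also depend, measurably, on a random seed that is drawn in advance and given to all nodes.

Let $\gamma_T(\pi)$ be the least $\gamma$ such that

$$\mathbb E\|z\|_T^2\le\gamma^2\|w\|_T^2\quad\text{for all fixed }\theta\in\Theta\text{ and }w,$$

where the expectation is over the seed. By causality, $\gamma_T(\pi)$ is nondecreasing in $T$. Put $\gamma(\pi)=\sup_T\gamma_T(\pi)$. The centralised optima are

$$\gamma_T^\dagger=\inf_\pi\gamma_T(\pi),\qquad\gamma^\dagger=\inf_\pi\gamma(\pi),$$

with infima over deterministic policies of any radius. Clearly $1\le\gamma_T^\dagger\le\gamma^\dagger$.

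Two facts about a deterministic policy will be used repeatedly. First, if its gain is finite, it answers the zero history with zero input. Second, for an *arbitrary* sequence $x$, the pair $z=(x,\pi(x))$ is the closed-loop trajectory of model $\theta$ under the disturbance $D_\theta z$. Hence

$$\|z\|_T\le\gamma_T(\pi)\,\|D_\theta z\|_T\quad\text{for every }\theta\in\Theta. \tag{2}$$

### 2.3 The Distributed Minimax Adaptive Control Problem

**Problem 1.** Given a family $\mathcal G$ of graphs with degrees at most $d$, decide whether $\gamma_T^\dagger$ and $\gamma^\dagger$ can be approached within a factor $1+\varepsilon$ by policies whose radius is uniform over the $L$-bounded networks on $\mathcal G$.

### 2.4 A Condition on the Graphs

The following notion is due to Yu [13]. We use the form in [15].

**Definition 1.** The family $\mathcal G$ has *Property A* if for every $\eta>0$ there is $s$ with the following property. Every $G\in\mathcal G$ carries probability vectors $\nu_i$, supported in $\mathcal B(i,s)$, such that $\|\nu_i-\nu_j\|_1\le\eta$ for all adjacent $i,j$.

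Bounded-degree trees, planar graphs and subgraphs of a grid of fixed dimension have Property A [15, Lemma 8.1]. Its failure means that the family contains subgraphs in which all small sets expand.

**Proposition 1** (Elek [14, Theorem 1], with [15, Proposition 8.1]). *If $\mathcal G$ lacks Property A, there is $h\in(0,1]$ such that the following holds for every $K$. Some $G\in\mathcal G$ has a nonempty subgraph $\mathcal H$ in which every node set $Y$ with $|Y|\le K$ is left by at least $h|Y|$ edges of $\mathcal H$.*

We use Property A through a locally computable version of the metric sparsification of [16]. The proof is in the Appendix.

**Lemma 1.** *Let $\mathcal G$ have Property A and let $r,k\in\mathbb N$. There are $s,\ell$ such that each $G\in\mathcal G$ has a deterministic Borel rule that maps weights $\mu:\mathcal V\to[0,\infty)$ to a collection of clusters with these properties:*

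1. *Clusters have diameter at most $2s$ and are more than $r$ apart.*
2. *The nodes outside all clusters have total weight at most $\mu(\mathcal V)/k$.*
3. *The cluster containing $i$, or its absence, depends only on the weights in $\mathcal B(i,\ell)$.*

## 3 A Distributed Controller With Matching Gain Bounds

### 3.1 Design Strategy

We divide the network into well-separated *cells* that contain almost all of the signal energy. Each cell runs a centralised policy on a private, virtual copy of the network. The virtual state is measured inside the cell and simulated outside it with an arbitrary fixed model $\theta^0\in\Theta$. By Assumption 1, this mixture of the true model and $\theta^0$ is itself a candidate model, so the centralised guarantee applies to it.

Fix a horizon $T$ and an integer $k$, and put

$$r_j=3T(3k)^{2T-j},\qquad j=1,\dots,2T.$$

Take $s,\ell$ from Lemma 1 with $r=r_1$, and let $R_0=2s+r_1$. Suppose that a deterministic policy $\pi^i$, of any radius, is given for each node $i$.

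Cells move their boundaries by choosing among parallel shells, as in Baker's shifting technique [17]. To *grow a cell $C$ at level $j$ against a vector $f$*, consider the $k$ shells

$$\mathcal B(C,(a+1)r_j)\setminus\mathcal B(C,ar_j),\qquad a=0,\dots,k-1.$$

Choose the shell on which $f$ has least norm, call it the *margin*, and replace $C$ by $\mathcal B(C,ar_j)$.

Initially there are no cells. At each time $t=0,\dots,T-1$ the controller takes four steps.

1. **Grow.** Grow every cell at level $2t+1$ against $x(t)$.
2. **Create.** Apply Lemma 1 to the weights $|x_i(t)|^2$. From each cluster delete the nodes within distance $r_{2t+1}$ of an existing cell. Each nonempty remainder becomes a new cell $c$. Its first node $i_c$ is its *anchor*, and all its signals at earlier times are set to zero. For every cell $c$, old or new, let $X_c(t)$ be its present node set.
3. **Consult.** Each cell forms the virtual state
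$$x^c(t)=\mathbf 1_{X_c(t)}x(t)+\hat x^c(t),\qquad\hat x^c(t)=F_{\theta^0}\hat z^c(t-1),$$
where $\hat z^c=(\hat x^c,\hat u^c)$. It computes $u^c(t)=\pi^{i_c}_t(x^c(0),\dots,x^c(t))$.
4. **Act.** Grow each cell at level $2t+2$ against $u^c(t)$, obtaining a node set $U_c(t)$ and a margin $Y_c(t)$. Split
$$u^c(t)=\mathbf 1_{U_c(t)}u^c(t)+\mathbf 1_{Y_c(t)}u^c(t)+\hat u^c(t).$$
The first part is applied to the plant, the second is discarded, and the third drives the simulation. The plant input is $u(t)=\sum_c\mathbf 1_{U_c(t)}u^c(t)$.

Call the resulting policy $\pi^\circ$.

### 3.2 Gain of the Assembled Policy

**Lemma 2.** *The construction has the following properties.*

1. *After the operations at level $j$, distinct cells are more than $r_j$ apart. From then on, each cell grows by a total distance of at most $r_j/3$.*
2. *Cell $c$ and all its margins lie in $\mathcal B(i_c,R_0-1)$.*
3. *We have $|x(t)-\sum_c\mathbf 1_{X_c(t)}x(t)|^2\le\frac2k|x(t)|^2$ and $|\mathbf 1_{Y_c(t)}u^c(t)|^2\le\frac1k|u^c(t)|^2$.*
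4. *The policy $\pi^\circ$ has radius at most $R:=4T(\ell+2R_0)$.*

*Proof.* Cells that are more than $r_{j-1}=3kr_j$ apart each grow by at most $(k-1)r_j$ at level $j$. They therefore remain more than $r_j$ apart. New cells have the required separation by construction. The later growth is at most $\sum_{l>j}(k-1)r_l\le r_j/3$. This proves 1.

A new cell has diameter at most $2s$. Its later node sets and margins lie within distance $\sum_{l\ge2}kr_l\le r_1/2$ of it. This proves 2.

A margin carries at most a fraction $1/k$ of the energy in $\mathcal B(C,kr_j)$, and these neighbourhoods are disjoint for different cells. A node outside all the sets $X_c(t)$ is either outside all clusters or in a margin from Step 1. Together with Lemma 1, this proves 3.

Finally, store the data of each cell at its anchor. Steps 1, 3 and 4 use information within distance $R_0$. Step 2 uses states within distance $\ell$ and anchors within distance $2R_0$. There are $4T$ steps in total, which proves 4. ∎

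**Proposition 2.** *Let $\delta=6L/\sqrt k$ and $1\le\gamma<1/\delta$. Suppose that each $\pi^i$ guarantees $\|z\|_T\le\gamma\|w\|_T$ for all $\theta\in\Theta$ and all $w$ supported in $\mathcal B(i,R_0)$. Then*

$$\gamma_T(\pi^\circ)\le\frac{\gamma}{1-\delta\gamma}.$$

*Proof.* Fix $\theta$ and $w$, let $z$ be the trajectory under $\pi^\circ$, and write $\|\cdot\|$ for $\|\cdot\|_T$. Let $C_c=U_c(T-1)$ be the final node set of cell $c$. Its virtual trajectory $z^c=(x^c,u^c)$ decomposes as $z^c=y^c+\hat z^c+e^c$, where

$$y^c(t)=\big(\mathbf 1_{X_c(t)}x(t),\,\mathbf 1_{U_c(t)}u(t)\big),\qquad e^c(t)=\big(0,\,\mathbf 1_{Y_c(t)}u^c(t)\big).$$

The signal $y^c$ is supported in $C_c$.

The input $\hat u^c(t)$ is supported at distance more than $r_{2t+2}$ from $U_c(t)$. By Lemma 2, its distance from $C_c$ exceeds $\frac23r_{2t+2}\ge2T$. The simulation spreads by one edge per step, for at most $T-1$ steps. Hence $\hat z^c$ is supported at distance at least $3$ from $C_c$.

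Let $\theta^c$ equal $\theta$ on $\mathcal B(C_c,1)$ and $\theta^0$ elsewhere. Then $\theta^c\in\Theta$, and the two support statements give

$$D_{\theta^c}y^c=D_\theta y^c,\qquad D_{\theta^c}\hat z^c=D_{\theta^0}\hat z^c=0.$$

Thus $z^c$ is a closed-loop trajectory of $\pi^{i_c}$ for the model $\theta^c$ and the disturbance $D_\theta y^c+D_{\theta^c}e^c$. This includes the times before the cell was created, because $\pi^{i_c}$ answers the zero history with zero. The disturbance is supported in $\mathcal B(i_c,R_0)$ by Lemma 2. Therefore

$$\|z^c\|\le\gamma\big(\|D_\theta y^c\|+Lk^{-1/2}\|z^c\|\big).$$

Put $\lambda=\gamma^{-1}-Lk^{-1/2}\in(0,1]$. Since $y^c$ is a coordinate restriction of $z^c$, we obtain

$$\lambda\|y^c\|\le\|D_\theta y^c\|.$$

The final cells are more than $3$ apart. So the signals $y^c$ have disjoint supports, and so do the signals $D_\theta y^c$. Summing squares shows that $y=\sum_cy^c$ satisfies $\lambda\|y\|\le\|D_\theta y\|$. By Lemma 2, $\|z-y\|\le\sqrt{2/k}\,\|z\|$. Consequently

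$$\|w\|=\|D_\theta z\|\ge\lambda\|y\|-(1+L)\|z-y\|\ge\Big(\lambda-(2+L)\sqrt{2/k}\Big)\|z\|\ge(\gamma^{-1}-\delta)\|z\|.\qquad∎$$

### 3.3 Lower and Upper Bounds on a Finite Horizon

For $R_1\ge R_0$, let $\gamma_i$ be the optimal deterministic gain on horizon $T$ when disturbances are confined to $\mathcal B(i,R_0)$ and inputs to $\mathcal B(i,R_1)$. This *local problem* involves only the nodes in $\mathcal B(i,R_1+T)$. Put $\gamma^{\rm loc}=\max_i\gamma_i$.

**Theorem 1.** *Let $\mathcal G$ have Property A, and let $L\ge1$, $T\in\mathbb N$ and $\varepsilon>0$. There are $R_0,R_1,R$, depending only on these data, such that every $L$-bounded network on a graph in $\mathcal G$ satisfies*

$$(1+\varepsilon)^{-1}\gamma^{\rm loc}\le\gamma_T^\dagger\le(1+\varepsilon)\gamma^{\rm loc}.$$

*Moreover, sufficiently accurate solutions of the local problems assemble into a deterministic policy $\pi^\circ$ of radius $R$ with*

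$$\gamma_T(\pi^\circ)\le(1+\varepsilon)\gamma_T^\dagger.$$

*Proof.* Zero input shows that $\gamma_T^\dagger$ and all $\gamma_i$ are at most $TL^T$. Put $\alpha=(1+\varepsilon)^{1/4}$ and choose $k$ so that $\delta\alpha TL^T\le1-1/\alpha$. Proposition 2 then loses at most a factor $\alpha$ whenever $\gamma\le\alpha TL^T$. Take $R_0$ and $R$ from the construction, and let $R_1=R_0+T(R+1)$.

First let every $\pi^i$ be the same centralised policy, with gain at most $\alpha\gamma_T^\dagger$. The assembled policy has radius $R$ and gain at most $\alpha^2\gamma_T^\dagger$. It answers the zero history with zero, so by locality a node stays inactive until a state within distance $R$ is nonzero. A disturbance in $\mathcal B(i,R_0)$ therefore causes inputs only in $\mathcal B(i,R_1)$. Hence $\gamma^{\rm loc}\le\alpha^2\gamma_T^\dagger$.

Now let $\pi^i$ solve the local problem at $i$ with gain at most $\alpha\gamma^{\rm loc}$. Proposition 2 gives

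$$\gamma_T^\dagger\le\gamma_T(\pi^\circ)\le\alpha^2\gamma^{\rm loc}\le\alpha^4\gamma_T^\dagger.\qquad∎$$

With $M$ models per node, one problem with $M^N$ models has thus been replaced by $N$ problems whose number of models is bounded independently of $N$.

### 3.4 The Infinite Horizon

We now restart the finite-horizon policy periodically. Each restart treats the current state as a new disturbance. To keep this affordable, we impose a small decay rate by the exponential weighting of Anderson and Moore [18].

**Theorem 2.** *Let $\mathcal G$ have Property A, and let $L,\Gamma\ge1$ and $0<\varepsilon\le1$. There are $T=O(L^2\Gamma^3\varepsilon^{-2})$ and $R$, depending only on these data, with the following property. Every $L$-bounded network on a graph in $\mathcal G$ with $\gamma^\dagger\le\Gamma$ has deterministic policies $\pi^{(1)},\dots,\pi^{(T)}$, of radius $R$ and using only the last $T$ states, such that:*

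1. *Choosing $\tau$ uniformly in $\{1,\dots,T\}$ and running $\pi^{(\tau)}$ gives a randomised policy with gain at most $(1+\varepsilon)\gamma^\dagger$.*
2. *Every single $\pi^{(\tau)}$ has gain at most $8L(\gamma^\dagger)^2$.*

*Proof.* Put

$$\alpha=(1+\varepsilon)^{1/3},\qquad\eta=\frac{1-1/\alpha}{\alpha\Gamma},\qquad\rho=1-\eta,\qquad g=\alpha^2\gamma^\dagger,\qquad b=4L^2g^2.$$

Then $\rho^2\ge\frac12$ and $b\le16L^2\Gamma^2$. Choose

$$T=\left\lceil\frac{32L^2\Gamma^2}{\eta(\alpha^2-1)}\right\rceil.$$

It follows that $2b/(T\eta)\le\alpha^2-1\le1$ and $b\rho^{2T}\le be^{-4b}\le\frac12$. Theorem 1 provides a policy $\pi^\circ$ of bounded radius with $\gamma_T(\pi^\circ)\le\alpha\gamma^\dagger$.

The policy $\pi^{(\tau)}$ restarts at the times $t_0=0$ and $t_n=\tau+(n-1)T$ for $n\ge1$. In the period beginning at $t_n$, it feeds $\tilde x(s)=\rho^{-s}x(t_n+s)$ to a fresh copy of $\pi^\circ$. If that copy returns $\tilde u(s)$, it applies $u(t_n+s)=\rho^s\tilde u(s)$.

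*One period.* Put $e(0)=x(t_n)$ and $e(s)=w(t_n+s)$ for $s\ge1$. Direct substitution gives

$$(D_\theta\tilde z)(s)=\eta\,\tilde x(s)+\rho^{1-s}e(s).$$

Apply (2) on the times $0,\dots,s$, and absorb the first term using $\alpha\gamma^\dagger\eta\le1-1/\alpha$. For every $s$ in the period, this yields

$$\sum_{r=0}^s\rho^{2(s-r)}|z(t_n+r)|^2\le g^2\sum_{r=0}^s\rho^{2(s-r)}|e(r)|^2. \tag{3}$$

Add the inequalities (3) up to a last index, giving that index weight $1$ and each earlier index weight $1-\rho^2$. Every $r$ then receives total weight $1$, so the same bound holds without the exponential factors. Summing over periods gives, for any horizon $S$,

$$\|z\|_S^2\le g^2\Big(\|w\|_S^2+\sum_{n\ge1,\ t_n<S}|x(t_n)|^2\Big). \tag{4}$$

*The restarts.* We have $|x(t_{n+1})|^2\le2L^2|z(t_{n+1}-1)|^2+2|w(t_{n+1})|^2$. By (3) and $\rho^2\ge\frac12$,

$$|x(t_{n+1})|^2\le b\rho^{2(t_{n+1}-t_n)}|x(t_n)|^2+b\sum_{t_n<t\le t_{n+1}}\rho^{2(t_{n+1}-t)}|w(t)|^2.$$

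Let $\Delta(t)\ge0$ be the waiting time from $t$ to the next of $t_1,t_2,\dots$. Sum over $n$, using $x(t_0)=w(0)$ for $n=0$ and $b\rho^{2T}\le\frac12$ for $n\ge1$. The sum in (4) is then at most $2b\sum_{t<S}\rho^{2\Delta(t)}|w(t)|^2$. Hence

$$\|z\|_S^2\le g^2\sum_{t<S}\big(1+2b\rho^{2\Delta(t)}\big)|w(t)|^2. \tag{5}$$

For fixed $t$, the $T$ values of $\tau$ give distinct values of $\Delta(t)$. Thus $\mathbb E\rho^{2\Delta(t)}\le1/(T\eta)$, and the average of (5) gives the gain $g\alpha=(1+\varepsilon)\gamma^\dagger$. For each fixed $\tau$, (5) gives the gain $g\sqrt{1+2b}\le3Lg^2\le8L(\gamma^\dagger)^2$. ∎

**Remarks.** The offset $\tau$ is distributed once, before operation. Inequality (5) holds for every disturbance, including one chosen with knowledge of $\tau$. Only the averaging step needs independence. Gains in expectation are also used in [10]. We make no comparison with the best *randomised* centralised policy.

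## 4 Networks With a Positive Price of Decentralisation

In both examples below, every state equation also has its own additive disturbance, as in (1). The disturbance on a state $f$ is written $w^f$. Nodes that are not mentioned have one state with zero dynamics.

Both lower bounds restrict only the *first* input $u(0)$. They remain valid if all information becomes global after one time step. In particular, they cover policies that also read their neighbours' past inputs, as in [1].

### 4.1 Deterministic Policies on a Path

**Theorem 3.** *For every integer $H\ge2$ there is $L$ with the following property. Let $G$ have two nodes $i,j$ at distance $2n$, where $n\ge1$. Then there is an $L$-bounded network on $G$, with at most five states, two inputs and $4(H^4+1)$ models per node, such that:*

1. *$\gamma^\dagger\le9H^7$.*
2. *If $\theta$ is known, a policy of radius $0$ has gain at most $9H^7$, and no policy has gain below $H^7$.*
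3. *Every deterministic policy in which $u_i(0)$ does not depend on $x_j(0)$ has gain greater than $H^8/4$.*

In this network a disturbed node must probe to identify an unknown sign. The probe can be cancelled unless its sign agrees with that of a neighbour's previous probe. Two growing disturbances carry this constraint from the ends of the path to its middle. Disturbances that conceal the true model are also used in [19].

*Proof.* Label a shortest path from $i$ to $j$ by $-n,\dots,n$. Node $k$ has states $\xi_k,r_k,m_k,p_k,y_k$ and inputs $\varphi_k,v_k$, with

$$\begin{aligned}
\xi_k^+&=0,\qquad r_k^+=H^7\xi_k,\qquad m_k^+=\begin{cases}\varphi_k,&k\ne n,\\H^7\xi_n,&k=n,\end{cases}\\
p_k^+&=\vartheta_k\big(H^{-6}\varphi_k+\alpha_km_{o(k)}\big),\qquad y_k^+=H(\vartheta_kr_k-v_k).
\end{aligned}$$

The unknown parameters are $\vartheta_k\in\{\pm1\}$ and $\alpha_k\in\{0,H^{-4},2H^{-4},\dots,1\}$. For $0<|k|<n$, the node $o(k)$ is the neighbour farther from $0$. The node $o(0)\in\{\pm1\}$ is an additional unknown parameter. At $k=\pm n$, the term containing $\alpha_k$ is absent. The norm of $F_\theta$ is bounded in terms of $H$ alone.

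*Upper bounds.* Put $\epsilon_k(t)=\operatorname{sgn}\xi_n(t-n+|k|)$, and use the centralised policy

$$\varphi_k(t)=H^7\epsilon_k(t)|\xi_k(t)|,\qquad v_k(t+1)=\operatorname{sgn}\big(\epsilon_k(t)p_k(t+1)\big)\,r_k(t+1).$$

Since $\epsilon_{o(k)}(t-1)=\epsilon_k(t)$, the undisturbed part of $m_{o(k)}(t)$ is zero or has sign $\epsilon_k(t)$. Therefore

$$\vartheta_k\epsilon_k(t)p_k(t+1)\ge H|\xi_k(t)|-|w^m_{o(k)}(t)|-|w^p_k(t+1)|.$$

The sign used in $v_k(t+1)$ can differ from $\vartheta_k$ only if the right side is nonpositive. In all cases,

$$|y_k(t+2)|\le2H^7\big(|w^m_{o(k)}(t)|+|w_k^p(t+1)|\big)+2H|w^r_k(t+1)|+|w^y_k(t+2)|.$$

The map $o$ is injective. In units of $H^7\|w\|_T$, the norms of $\xi,\varphi,r,m,v,p,y$ and of the states off the path are at most $1,1,2,2,2,4,7$ and $1$. Their squares sum to $80$, which proves 1.

If $\theta$ is known, the policy $\varphi_k=0$, $v_k=\vartheta_kr_k$ obeys the same estimates. The channel from $w_k^\xi$ to $r_k$ has gain $H^7$ under any policy. This proves 2.

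*A reference trajectory.* Suppose that a deterministic policy has gain at most $H^8/4$. Put $\lambda=H^4$ and $t_k=n-|k|$, and fix $\sigma\in\{\pm1\}$. Take $\vartheta_k=1$ and $\alpha_k=0$ for all $k$. Apply the disturbances

$$w^\xi_n(0)=\sigma,\qquad w^\xi_k(t_k)=\lambda^{t_k}\ \ (k\ne n),\qquad w^p_k(t)=-H^{-6}\varphi_k(t-1),$$

and no others. Then $p\equiv0$. We claim that, for $0\le t\le n$,

$$\|w\|_{t+1}\le2\lambda^t,\qquad\|z\|_{t+1}\le\tfrac12\lambda^{t+2}. \tag{6}$$

The second bound follows from the first and the assumed gain. The first holds at $t=0$. If both hold at $t-1$, then

$$\|w\|_{t+1}^2\le4\lambda^{2t-2}+2\lambda^{2t}+\big(\tfrac12H^{-6}\lambda^{t+1}\big)^2\le4\lambda^{2t},$$

which proves (6).

*Every probe must be visible.* Fix $k\ne n$ and $t=t_k$. Let $\alpha$ and $l$ be possible values of $\alpha_k$ and $o(k)$. On the reference trajectory, define

$$q=H^{-6}\varphi_k(t)+\alpha m_l(t),$$

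omitting the last term if $k=-n$. We claim that

$$|q|\ge\lambda^t. \tag{7}$$

Change the parameters of node $k$ to $(\vartheta,\alpha,l)$, with either sign $\vartheta$. Adjust $w^p_k$ so that $p_k$ remains zero through time $t+1$. Keep the other disturbances through time $t$, and apply no further disturbance.

Because $r_k$ vanishes through time $t$, the states agree with the reference trajectory through time $t$. The state at time $t+1$ is the same for both signs $\vartheta$. Hence so is $v_k(t+1)$, and for one of the two signs

$$|y_k(t+2)|=H\,\big|\vartheta H^7\lambda^t-v_k(t+1)\big|\ge H^8\lambda^t.$$

Through time $t$, the adjustment changes a sign and adds the terms $-\vartheta\alpha m_l(s-1)$ for $s\le t$. These terms vanish if $t\le1$. Otherwise $m_l(s-1)=\varphi_l(s-2)$, so their total norm is at most $\frac12\lambda^t$ by (6). At time $t+1$ the disturbance has magnitude $|q|$. The assumed gain now gives

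$$H^8\lambda^t\le\tfrac14H^8\big(3\lambda^t+|q|\big),$$

which is (7).

*Neighbouring probes must have the same sign.* Taking $\alpha=0$ in (7) and using (6) gives

$$H^6\lambda^{t_k}\le|\varphi_k(t_k)|\le\tfrac12\lambda^{t_k+2}\qquad(k\ne n).$$

Let $|k|<n$ and $t=t_k$, and let $l$ be a possible value of $o(k)$. Then $m_l(t)=\varphi_l(t-1)$ if $l\ne n$, while $m_n(1)=H^7\sigma$. In both cases

$$H^6\lambda^{t-1}\le|m_l(t)|\le\tfrac12\lambda^{t+1}.$$

Suppose that $\varphi_k(t)$ and $m_l(t)$ have opposite signs. Then $q$ vanishes at

$$\alpha^*=H^{-6}|\varphi_k(t)|/|m_l(t)|\le\tfrac12.$$

Some allowed $\alpha$ lies within $\lambda^{-1}$ of $\alpha^*$. It gives $|q|\le\frac12\lambda^t$, contradicting (7). So the signs agree.

Following the right half of the path shows that $\varphi_0(n)$ has sign $\sigma$. Following the left half shows that it has the sign of $\varphi_{-n}(0)$. Hence $\operatorname{sgn}\varphi_{-n}(0)=\sigma$ for both values of $\sigma$. The two initial states differ only at node $n$, so $u_{-n}(0)$ depends on $x_n(0)$. This proves 3. ∎

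### 4.2 Graph Families Without Property A

**Theorem 4.** *Let $\mathcal G$ have degrees at most $d$ and lack Property A. There are $c>0$ and $L,\Gamma<\infty$ with the following property. For every $R$, some graph in $\mathcal G$ carries an $L$-bounded network, with $O(d)$ states and at most $2^{d+2}$ models per node, such that $\gamma^\dagger\le\Gamma$ and*

$$\gamma_3(\pi)\ge(1+c)\gamma^\dagger$$

*for every policy $\pi$ of radius $R$, deterministic or randomised.*

Here too the nodes must probe. The disturbance announces a sign on each edge, and the probes are cheapest when they agree with those signs. A central controller can find the best pattern. On an expanding graph, local rules cannot.

*Proof.* Take $h$ and $\mathcal H=(S,E)$ from Proposition 1, with $K=(d+1)^{R+1}$. Let $d_i\ge1$ be the degree of $i$ in $\mathcal H$. Put $W=4d/h^2$, and let $\kappa\ge1$ be a constant to be chosen.

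*The network.* Node $i\in S$ has inputs $\varphi_i,v_i$ and unknown signs $s_i,\vartheta_i$. It has *source states* with zero dynamics, which we write as $\sqrt{10Wd_i}\,\xi_i$ and as $\sqrt{8W}\,\eta_{ie}$ for each incident edge $e\in E$. Put $\zeta_i=s_i\xi_i$. For each signal $f$ among $\xi_i,\eta_{ie},\varphi_i,\zeta_i$, the node has a memory state $\bar f^+=\kappa f$. It also has the states

$$p_i^+=\vartheta_i\varphi_i,\qquad y_i^+=\kappa\vartheta_i\bar\xi_i-\kappa^2v_i.$$

Each edge $e=\{i,j\}\in E$ is assigned to one endpoint. That endpoint holds an unknown sign $\sigma_e$ and the four states

$$y_e^+=\kappa\sqrt W\,\Big(\bar\varphi_i-\sigma_e\bar\varphi_j,\ \ \bar\zeta_i+\sigma_e\bar\zeta_j,\ \ 2(\bar\eta_{ie}+\sigma_e\bar\xi_i),\ \ 2(\bar\eta_{je}+\sigma_e\bar\xi_j)\Big).$$

The network is $L$-bounded with $L$ depending only on $d,W,\kappa$.

*A centralised policy.* At time $t$, put $\beta_e=\eta_{ie}\xi_i+\eta_{je}\xi_j$ and $\hat\sigma_e=\operatorname{sgn}\beta_e$. Choose signs $\epsilon_i(t)$ so that $\varphi_i=\epsilon_i\xi_i$ maximises $\sum_e\hat\sigma_e\varphi_i\varphi_j$. Set $v_i(t+1)=\epsilon_i(t)p_i(t+1)$ and $v_i(0)=0$.

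Consider first the case in which only the source states and the states $p_i$ are disturbed. Then $|y_i(t+2)|=\kappa^2|w_i^p(t+1)|$ for $t\ge0$. For an edge, put

$$P_e=\xi_i^2+\xi_j^2+\eta_{ie}^2+\eta_{je}^2,\qquad\Delta_e=\zeta_i\zeta_j-\varphi_i\varphi_j,$$

evaluated at time $t$. Then

$$\begin{aligned}
\frac{|y_e(t+2)|^2}{\kappa^4W}&=2(\xi_i^2+\xi_j^2)+4P_e+8\sigma_e\beta_e+2\sigma_e\Delta_e\\
&\le2(\xi_i^2+\xi_j^2)+8P_e+2\hat\sigma_e\Delta_e.
\end{aligned}$$

If $\sigma_e=\hat\sigma_e$, the inequality follows from $2|\beta_e|\le P_e$. Otherwise it follows from $\sigma_e\beta_e\le0$ and $4|\Delta_e|\le8|\xi_i\xi_j|\le4P_e$.

The vector $\zeta$ is a competitor in the maximisation that defines $\varphi$, so $\sum_e\hat\sigma_e\Delta_e\le0$. Hence

$$\kappa^{-4}\sum_e|y_e(t+2)|^2\le10W\sum_id_i\xi_i^2+8W\sum_{i,e}\eta_{ie}^2.$$

The right side is exactly the energy of the source disturbances at time $t$. Thus the states $y_i$ and $y_e$ together have norm at most $\kappa^2\|w\|_T$.

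The policy reads only the sources and the states $p_i$. The remaining disturbances therefore enter additively, with gain $O(\kappa)$. All other states and inputs also have norm $O(\kappa)\|w\|_T$. We conclude that

$$\gamma^\dagger\le\kappa^2+C\kappa=:\Gamma, \tag{8}$$

where $C$ depends only on $d$ and $W$.

*A random experiment.* Let $\pi$ have radius $R$. Independently of its seed and of each other, draw the signs $s_i,\vartheta_i$ uniformly, and draw $w^p_i(1)$ uniformly from $[-\frac12,\frac12]$. Put $\sigma_e=s_is_j$. At time $0$, disturb the sources so that $\xi_i=1$ and $\eta_{ie}=\eta_{je}=\sigma_e$. Apply no other disturbance. Then

$$\mathbb E\|w\|_3^2=36W|E|+|S|/12. \tag{9}$$

With $g_i=s_i\varphi_i(0)$, direct substitution gives

$$|y_e(2)|^2=\kappa^4W\big(36+(g_i-g_j)^2\big),\qquad y_i(2)=\kappa^2\big(\vartheta_i-v_i(1)\big).$$

Condition on everything except $\vartheta_i$ and $w^p_i(1)$. The input $v_i(1)$ depends on these two variables only through $p_i(1)=\vartheta_i\varphi_i(0)+w_i^p(1)$. The two conditional densities of $p_i(1)$, for $\vartheta_i=\pm1$, both equal $1$ on an interval of length $\max(0,1-2|g_i|)$. On that interval, any estimate of $\vartheta_i$ has mean squared error at least $1$. The conditional mean of $(\vartheta_i-v_i(1))^2$ is therefore at least $1-2|g_i|$.

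*Using expansion.* Let $f:S\to\mathbb R$ have at most $K$ nonzero entries. We use the standard proof of Cheeger's inequality. Integration over the level sets of $f^2$, followed by Cauchy–Schwarz, gives

$$h\sum_if_i^2\le\sum_e|f_i^2-f_j^2|\le\Big(\sum_e(f_i-f_j)^2\Big)^{1/2}\Big(2d\sum_if_i^2\Big)^{1/2}.$$

By the choice of $W$,

$$W\sum_e(f_i-f_j)^2\ge2\sum_if_i^2. \tag{10}$$

Fix the seed. The input $\varphi_i(0)$ depends only on the signs $s_l$ in $\mathcal B(i,R+1)$, and it is unchanged when all signs are reversed. So $g_i$ is an odd function of these signs. Expand it as

$$g_i=\sum_J\hat g_i(J)\prod_{l\in J}s_l.$$

The coefficient of the empty set vanishes. For nonempty $J$, the function $i\mapsto\hat g_i(J)$ is supported in the ball of radius $R+1$ around any element of $J$. This ball has at most $K$ nodes. Applying (10) for every $J$ and using Parseval's identity yields

$$W\,\mathbb E_s\sum_e(g_i-g_j)^2\ge2\,\mathbb E_s\sum_ig_i^2.$$

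Since $2g^2+1-2|g|\ge\frac12$, averaging over the seed gives

$$\mathbb E\|z\|_3^2\ge\kappa^4\big(36W|E|+|S|/2\big).$$

Compare this with (9), using $|E|\le d|S|/2$. The result is

$$\gamma_3(\pi)^2\ge\kappa^4\Big(1+\frac5{216Wd+1}\Big).$$

For $\kappa$ large in terms of $d$ and $h$, this bound and (8) prove the theorem. ∎

### 4.3 Results & Discussion

The four theorems answer Problem 1.

**Corollary 1.** *For a family $\mathcal G$ of bounded degree, the following are equivalent.*

1. *The family has Property A.*
2. *For all $L,T,\varepsilon$, there is a radius at which every $L$-bounded network on $\mathcal G$ has a deterministic policy with $\gamma_T(\pi)\le(1+\varepsilon)\gamma_T^\dagger$.*
3. *For all $L,\Gamma,\varepsilon$, there is a radius at which every $L$-bounded network on $\mathcal G$ with $\gamma^\dagger\le\Gamma$ has a randomised policy with $\gamma(\pi)\le(1+\varepsilon)\gamma^\dagger$.*

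*If $\mathcal G$ contains connected graphs of arbitrarily large diameter, statement 3 is false for deterministic policies, even with $1+\varepsilon$ replaced by any constant.*

*Proof.* Theorems 1 and 2 show that statement 1 implies statements 2 and 3. Theorem 4 gives both converses, since $\gamma_3^\dagger\le\gamma^\dagger$ and $\gamma_3(\pi)\le\gamma(\pi)$. For the last claim, use Theorem 3 with $2n$ larger than the radius. The loss then exceeds $H/36$, and $H$ is arbitrary. ∎

Paths have Property A, so Theorem 2 applies to the networks of Theorem 3. On those networks, deterministic control needs instantaneous communication from end to end in order to come near $\gamma^\dagger$. With a hidden clock offset, a bounded radius suffices in mean square.

## 5 Conclusion

For bounded-degree linear networks with measured states and bounded, independent local uncertainty, Property A determines whether local controllers can approach the deterministic centralised minimax adaptive gain. They can do so deterministically on a fixed horizon. On the infinite horizon they can do so in mean square with one shared random offset, when the centralised gain is uniformly bounded and the disturbance and parameters do not depend on the offset. Without randomness, the loss can be arbitrarily large on a path.

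Three questions remain. The radius obtained here is at least exponential in the horizon, and its best order is unknown. The deterministic upper bound $8L(\gamma^\dagger)^2$ and the lower bound of order $(\gamma^\dagger)^{8/7}$, whose examples have $L$ growing with $\gamma^\dagger$, do not match. Finally, the negative examples use vector-valued nodes and uncertain input gains, so they do not apply to the scalar buffers of [1].

## Appendix

### Proof of Lemma 1

We combine correlated sampling, as in [20], with the local method of conditional expectations [21]. Take $\nu_i$ and $s$ from Definition 1 with $\eta=1/(2k(d+1)^r)$.

*Random clusters.* Give the nodes independent unit exponential variables $E_v$. Label node $i$ by the $v$ in the support of $\nu_i$ that minimises $E_v/\nu_i(v)$.

For adjacent $i,j$, let $\underline\nu$ and $\overline\nu$ be the pointwise minimum and maximum of $\nu_i$ and $\nu_j$. Both nodes receive label $v$ whenever $E_v/\underline\nu(v)<E_{v'}/\overline\nu(v')$ for all $v'\ne v$. This event has probability at least $\underline\nu(v)/\|\overline\nu\|_1$. Summing over $v$, the two labels agree with probability at least

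$$\frac{\|\underline\nu\|_1}{\|\overline\nu\|_1}\ge\frac{1-\eta/2}{1+\eta/2}\ge1-\eta.$$

Call $i$ *covered* if the label is constant on $\mathcal B(i,r)$. A union bound over a spanning tree of this ball shows that $i$ is uncovered with probability at most $(d+1)^r\eta=1/(2k)$.

The clusters are the sets of covered nodes with a common label. The cluster with label $v$ lies in $\mathcal B(v,s)$, and distinct clusters are more than $r$ apart.

Ties have probability zero. We may therefore round the $E_v$ to a sufficiently fine finite grid while keeping each node uncovered with probability at most $1/k$. The expected uncovered weight is then at most $\mu(\mathcal V)/k$.

*Removing the randomness.* Whether $i$ is covered depends only on the $E_v$ with $v\in\mathcal B(i,r+s)$. Fix a colouring with $q\le(d+1)^{2(r+s)}$ colours in which distinct nodes within distance $2(r+s)$ have different colours.

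Process the colours in order. Each node $v$ of the current colour fixes $E_v$ at a grid value that minimises the conditional expected uncovered weight in $\mathcal B(v,r+s)$, given the values fixed in earlier rounds. These balls are disjoint for nodes of one colour, so the total conditional expectation does not increase. After $q$ rounds, the uncovered weight is at most $\mu(\mathcal V)/k$.

Each round uses information within distance $2(r+s)$. The cluster of $i$ is determined by the final values $E_v$ within distance $3(r+s)$. Thus $\ell=(2q+3)(r+s)$ suffices. All choices are finite minimisations, so the rule is Borel. ∎
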